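\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Double Traversals in Boundary Subaisles: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the pick locations in a rectangular warehouse occupy at least two aisles, then some shortest picking tour has no double traversal of a subaisle in the first or last block. Dunn, Stojanovski, Lamichhane, Charkhgard and Eshragh proved this by extending an earlier case analysis of double traversals. We give a short, self-contained proof. After securing one horizontal edge at the depot when necessary, we minimize the number of edges on the outer cross-aisles. A parity observation and one exchange then finish the argument. The proof also covers single-block layouts with any number of non-empty aisles. With at least two non-empty aisles, a tie-break removes all connecting double traversals from the same tour.
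\end{abstract}

\section{Introduction}

In the order picking problem, a picker leaves a depot, collects a list of items and returns, walking as little as possible. The classical dynamic programs for one block \cite{ratliff}, two blocks \cite{roodbergen} and any number of blocks \cite{pansart} choose among six ways of serving each subaisle. One of these, the double traversal, walks the full subaisle twice. Revenant et al.\ \cite{revenant} proved that single-block rectangular warehouses never require it, confirming a remark of Ratliff and Rosenthal. For two blocks and a corner depot, Zhang and Gao \cite{zhang} excluded it from all subaisles but one.

For any number of blocks, Dunn et al.\ \cite{connecting} showed that double traversals with horizontal travel at both ends can be avoided. Dunn et al.\ \cite{boundary} then proved that, when at least two aisles are non-empty, double traversals can be avoided throughout the first and last blocks. Their proof takes from \cite{connecting} a transformation of tours, an analysis of five local states and the resulting theorem, and adds three further cases. The cases arise because the transformation may remove a double traversal from one aisle only to create one in the next.

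In this note we prove the theorem of \cite{boundary} directly. We keep the transformation, but track the horizontal edge that it moves instead of counting double traversals. Applied at the border of the warehouse, it always takes one edge off an outer cross-aisle, whatever the next aisle contains. We therefore need no states, no distinction between connecting and non-connecting traversals, and no earlier theorem on picking tours.

The transformation (Lemma~\ref{lem:exchange}) is due to \cite{connecting}, and we prove its validity in full. The deletion of a dead end and the use of the transformation at the depot both occur in \cite{boundary}. Our contribution is the quantity to be minimized, together with the protection of one edge at the depot. For algorithms that exploit the theorem, see \cite{algorithms}.

\section{Prerequisites}

We use the model of \cite{connecting,boundary}. A rectangular warehouse is a grid of vertical aisles and $n\ge2$ horizontal cross-aisles, with positive and possibly unequal spacings. The cross-aisles are numbered $1,\dots,n$ from bottom to top. They cut each aisle into \emph{subaisles}, and the subaisles between two consecutive cross-aisles form a \emph{block}. Those in the first and last blocks are the \emph{boundary subaisles}.

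The finite set $P$ of pick locations includes the depot $p_0$. Each point of $P$ lies strictly inside a subaisle, except that $p_0$ may be an intersection. An aisle is \emph{non-empty} if it contains a point of $P$. The vertices of the graph $G$ are the intersections and the points of $P$. Its \emph{vertical} and \emph{horizontal} edges join consecutive vertices of an aisle and of a cross-aisle, respectively.

A \emph{tour} is a connected multigraph, made of copies of edges of $G$, that contains $P$ and has only even degrees. Equivalently, it records the edges of a closed walk through $P$. Parallel copies count as separate edges. A tour is \emph{minimal} if it has minimum total length. A minimal tour has at most two copies of any edge, since out of three copies two could be deleted.

For distinct intersections $a,b$ in one aisle, let $[a,b]$ be the segment of the aisle between them. It is \emph{doubled} in a tour if the tour contains two copies of each of its edges. A double traversal is a doubled subaisle.

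\begin{lem}[The transformation of \cite{connecting}]
\label{lem:exchange}
Let $T$ be a minimal tour in which $[a,b]$ is doubled, and let $e$ be a horizontal edge of $T$ at $a$. Then there is a minimal tour whose horizontal edges are those of $T$, except that $e$ is replaced by a horizontal edge at $b$.
\end{lem}

\begin{proof}
Write $e=a'a$, and let $b'$ complete the rectangle with corners $a',a,b$ (Fig.~\ref{fig:exchange}). Delete the path formed by $e$ and one copy of $[a,b]$. Add the path formed by $[a',b']$ and $b'b$. Both paths run from $a'$ to $b$ and they have equal length, so degree parities and total length are unchanged. Every vertex of the deleted path is still joined to $b$: the vertex $a'$ by the new path, and the others by the remaining copy of $[a,b]$. The result is therefore connected and contains every vertex of $T$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,fill=white,minimum size=7mm,inner sep=0pt}]
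\node[v] (ap) at (0,2) {$a'$};
\node[v] (a) at (2,2) {$a$};
\node[v] (bp) at (0,0) {$b'$};
\node[v] (b) at (2,0) {$b$};
\draw[thick] (ap) -- node[above] {$e$} (a);
\draw[thick,double,double distance=4pt] (a) -- (b);
\draw[->,thick] (3.1,1) -- (3.9,1);
\node[v] (ap2) at (5,2) {$a'$};
\node[v] (a2) at (7,2) {$a$};
\node[v] (bp2) at (5,0) {$b'$};
\node[v] (b2) at (7,0) {$b$};
\draw[thick] (ap2) -- (bp2) -- (b2) -- (a2);
\end{tikzpicture}
\caption{Moving $e$ from $a$ to $b$. All other edges of the tour are kept and are not drawn. The picture may be reflected horizontally or vertically.}
\label{fig:exchange}
\end{figure}

\section{Main Result}

\begin{thm}[Dunn et al.\ \cite{boundary}]
\label{thm:main}
Every rectangular warehouse with at least two non-empty aisles has a minimal tour in which no boundary subaisle is doubled.
\end{thm}

\begin{proof}
If $n\ge3$, call the first and last cross-aisles \emph{outer}. If $n=2$, call just one cross-aisle outer, choosing one that does not contain the depot. In both cases, each boundary subaisle has exactly one end on an outer cross-aisle. Call a minimal tour \emph{anchored} if it has a horizontal edge at the depot, or if the depot is not on an outer cross-aisle.

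\paragraph{Step 1: An anchored tour exists.}
We may assume that $p_0$ is on an outer cross-aisle, and hence at an end of its aisle. Take any minimal tour. It visits two aisles, so it has a horizontal edge at some intersection in the aisle of $p_0$. Let $c$ be the nearest such intersection to $p_0$. If $c=p_0$, the tour is anchored. Otherwise it can get from $p_0$ to $c$, and back, only along $[c,p_0]$. This segment is therefore doubled, and Lemma~\ref{lem:exchange} moves a horizontal edge from $c$ to $p_0$.

\paragraph{Step 2: The extremal choice.}
Let $T$ be an anchored tour with the fewest edges on outer cross-aisles. If the depot is on an outer cross-aisle, mark one horizontal edge of $T$ at the depot.

Suppose that a boundary subaisle $[a,b]$ is doubled, with $a$ on an outer cross-aisle. As $a$ is an end of its aisle, $T$ has exactly two vertical edges at $a$. Hence it has an even number of horizontal edges there.

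If it has none, then $a\ne p_0$ because $T$ is anchored, and so $a\notin P$. Deleting $a$ and its two parallel edges gives a shorter tour, a contradiction.

If it has at least two, then one of them is unmarked. Lemma~\ref{lem:exchange} moves that edge to the cross-aisle of $b$, which is not outer. The new minimal tour keeps the marked edge, if there is one, so it is anchored. It has fewer edges on outer cross-aisles than $T$, again a contradiction.
\end{proof}

The hypothesis of two non-empty aisles was used only in Step~1, and only for a depot on an outer cross-aisle. We thus obtain the corollary of \cite{boundary}, whose first part is the theorem of \cite{revenant}.

\begin{cor}
\label{cor:blocks}
A rectangular warehouse has a minimal tour with no doubled subaisle if (i) it has one block, or (ii) it has two blocks and at least two non-empty aisles.
\end{cor}

\begin{proof}
With at most two blocks, every subaisle is a boundary subaisle, so (ii) follows from Theorem~\ref{thm:main}. With one block, the depot is not on the outer cross-aisle. Every minimal tour is then anchored, and Step~2 alone proves (i).
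\end{proof}

Call a doubled segment \emph{connecting} if the tour has a horizontal edge at each of its ends. The main result of \cite{connecting} says that such segments can be avoided. It is an ingredient of the proof in \cite{boundary}. Here, under the hypothesis of Theorem~\ref{thm:main}, it follows from a tie-break.

\begin{cor}
\label{cor:connecting}
Every rectangular warehouse with at least two non-empty aisles has a minimal tour with no doubled boundary subaisle and no connecting doubled segment.
\end{cor}

\begin{proof}
Among the tours that may be chosen in Step~2, take one that minimizes the sum of the cross-aisle numbers of its horizontal edges. By Step~2 it has no doubled boundary subaisle, so no doubled segment has an end on the first or last cross-aisle. If a doubled segment were connecting, Lemma~\ref{lem:exchange} would move a horizontal edge from its upper end to its lower end. This leaves the edges on the outer cross-aisles unchanged, so the new tour could also be chosen in Step~2. Its sum is smaller, a contradiction.
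\end{proof}

\section{Conclusion}

In a rectangular warehouse with at least two non-empty aisles, every anchored minimal tour with the fewest edges on outer cross-aisles is free of double traversals in the boundary subaisles. The proof uses the border through one parity fact: the outer end of a doubled subaisle is either a dead end or has a horizontal edge to spare. Double traversals of interior subaisles are sometimes unavoidable \cite{revenant}, and we do not address the question, raised in \cite{boundary}, of characterizing when this happens.

\begin{thebibliography}{9}

\bibitem{ratliff}
H.~D. Ratliff and A.~S. Rosenthal,
Order-picking in a rectangular warehouse: a solvable case of the traveling salesman problem,
\emph{Operations Research} 31 (1983), 507--521.

\bibitem{roodbergen}
K.~J. Roodbergen and R. de Koster,
Routing order pickers in a warehouse with a middle aisle,
\emph{European Journal of Operational Research} 133 (2001), 32--43.

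\bibitem{pansart}
L. Pansart, N. Catusse and H. Cambazard,
Exact algorithms for the order picking problem,
\emph{Computers \& Operations Research} 100 (2018), 117--127.

\bibitem{revenant}
P. Revenant, H. Cambazard and N. Catusse,
A note about a transition of Ratliff and Rosenthal's order picking algorithm for rectangular warehouses,
arXiv:2405.15464 (2024).

\bibitem{zhang}
K. Zhang and C. Gao,
Improved formulations of the joint order batching and picker routing problem,
arXiv:2207.05305 (2022).

\bibitem{connecting}
G. Dunn, H. Charkhgard, A. Eshragh and E. Stojanovski,
Double traversals in optimal picker routes for warehouses with multiple blocks,
arXiv:2501.14123 (2025).

\bibitem{boundary}
G. Dunn, E. Stojanovski, B. Lamichhane, H. Charkhgard and A. Eshragh,
Double traversals in boundary subaisles: implications for two-block layouts,
arXiv:2512.08235 (2025).

\bibitem{algorithms}
G. Dunn, E. Stojanovski, B. Lamichhane, H. Charkhgard and A. Eshragh,
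Modified dynamic programming algorithms for order picking in single-block and two-block rectangular warehouses,
arXiv:2601.10952 (2026).

\end{thebibliography}

\end{document}
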